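# The Statistical Price of Self-Concordant Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GGN-SCORE method of Adeoye and Bemporad damps a Gauss-Newton step by the Newton decrement of the regularizer. One function therefore controls both convergence speed and test error. We determine the resulting trade-off for least squares with Gaussian design, $n\to\infty$ bounded i.i.d. coefficients, and proportionally many samples. We allow every data-independent self-concordant regularizer minimized at the origin. To beat ridge regression by a small fixed margin $\gamma$, a separable regularizer needs a normalized decrement of order $\gamma\sqrt n$ at the solution. A general regularizer needs order $\gamma^2\sqrt n$ somewhere on its regularization path. Both orders are attained. For full-batch GGN-SCORE with scaling factor $\alpha\le1$, they are lower bounds on the asymptotic number of iterations per digit. We also consider three-point signals with a fraction $\varepsilon$ of nonzero entries. If the squared normalized decrement stays below $\kappa n$ along the path, with $\kappa\le1/\log(e/\varepsilon)$, the optimal sample size for excess test error $1/4$ has order $n\varepsilon/(\varepsilon+\kappa)$.

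## 1 Introduction

Our results concern Newton-type methods whose step size is set by a self-concordant regularizer. The classical damped Newton method [2, 3] requires the whole objective to be self-concordant. Adeoye and Bemporad [1] proposed to require this of the regularizer $h$ alone. Their algorithm, GGN-SCORE, uses the step size $\alpha/(1+M_h\eta)$, where $M_h$ is the self-concordance constant of $h$ and $\eta$ is its Newton decrement. Its stated aim is to accelerate convergence and improve generalization together. The approach has since been applied to smoothed penalties [4] and to neural networks [5].

The two aims pull in different directions. The ridge penalty has $M_h=0$ and causes no damping, but it cannot exploit structure such as sparsity. A smoothed $\ell_1$ penalty can exploit sparsity, but it has a large decrement. We ask whether some better regularizer has both advantages.

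Existing lower bounds do not answer this. Nesterov and Nemirovskii [2] and Bubeck et al. [6] bound the barrier parameter of prescribed sets, such as polytopes and $\ell_p$ balls. A statistically useful regularizer need not describe any prescribed set. Celentano and Montanari [7] bound the error of permutation-invariant convex penalties, with no restriction on their conditioning. Celentano [8] shows that their bound is unchanged when only separable penalties are allowed. The time-data trade-offs of [9, 10, 11] analyze given relaxations, smoothings or first-order methods. To our knowledge, no lower bound on test error in terms of the decrement was known.

In this paper, we prove such bounds for Gaussian linear regression and match them up to constants. They require no symmetry or strong convexity of the regularizer, cover the overparameterized case, and permit data-dependent tuning of the penalty level. In contrast with [8], non-separability helps once damping is counted. With $(M_h\eta)^2\le\kappa n$ along the path and $\kappa$ small, the best gain over ridge has order $\kappa^{1/2}$ for separable regularizers and $\kappa^{1/4}$ in general.

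The proofs use Gordon's inequality [12] in the manner of [13, 14], made uniform in the penalty level as was done for the Lasso in [15]. One step is a Lindeberg-type expansion controlled by self-concordance. Koehler and Sohn [16] use self-concordant barriers for a similar purpose in ellipsoid fitting.

Section 2 sets up the problem. Section 3 states the lower bounds, Section 4 gives regularizers that attain them, and Section 5 treats sparse signals. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and Basic Assumptions

For $u,v\in\mathbb R^n$, write $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n=\|u\|/\sqrt n$. We write $H_h=\nabla^2h$ and $\operatorname{prox}_{sh}(v)=\arg\min_\theta\{\frac12\|\theta-v\|^2+sh(\theta)\}$.

**Assumption 1.** We observe $X\in\mathbb R^{N\times n}$ and $y=X\beta+\sigma z$, where $\sigma>0$ and $N/n\to\delta\in(0,\infty)$. The entries $X_{ij}\sim\mathcal N(0,1/n)$, $z_i\sim\mathcal N(0,1)$ and $\beta_j\sim\pi$ are all independent. The fixed law $\pi$ has mean $0$, variance $1$ and support in $[-b,b]$.

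**Assumption 2.** The regularizer $h:\mathbb R^n\to\mathbb R$ is deterministic and $C^3$, with $h(0)=0$, $\nabla h(0)=0$, $H_h\succ0$, and
$$|D^3h(\theta)[v,v,v]|\le2M_h\,(v^TH_h(\theta)v)^{3/2}\qquad\text{for all }\theta,v.$$

Both $h$ and $M_h$ may depend arbitrarily on $n,\delta,\sigma,\pi$. We call $h$ *separable* if $h(\theta)=\sum_jr_j(\theta_j)$, as in [1]. For $\lambda>0$, let $\theta_\lambda$ be the minimizer of
$$\mathcal L_\lambda(\theta)=\tfrac12\|X\theta-y\|^2+\lambda h(\theta).$$

The excess squared error on a fresh sample is $R(\theta)=\|\theta-\beta\|_n^2$. For optimally tuned ridge regression it converges to the unique positive root $R_*<1$ of
$$\Gamma(x)=\frac{\sigma^2+x}{\delta+\sigma^2+x}-x;$$
see, for example, [17].

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, with $\delta,\sigma,\pi$ and the level $\kappa$ below held fixed. Terms $o_P(1)$ tend to zero in probability, uniformly in the variables $\lambda,\mu,s,\tau,\theta$ over their stated ranges.

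### 2.2 The Damped Newton Scheme

Define the squared normalized decrement and its supremum along the path by
$$\nu(\theta)=M_h^2\,\nabla h(\theta)^TH_h(\theta)^{-1}\nabla h(\theta),\qquad\bar\nu(\lambda)=\sup_{\lambda'\ge\lambda}\nu(\theta_{\lambda'}).$$
For our model, a full-batch GGN-SCORE step is
$$\theta^+=\theta-\rho(\theta)\,\nabla^2\mathcal L_\lambda(\theta)^{-1}\nabla\mathcal L_\lambda(\theta),\qquad\rho(\theta)=\frac{\alpha}{1+\sqrt{\nu(\theta)}}.$$
Since $\rho$ is continuous, Taylor's theorem gives
$$\theta^+-\theta_\lambda=(1-\rho(\theta_\lambda))(\theta-\theta_\lambda)+o(\|\theta-\theta_\lambda\|).\tag{1}$$

Take $\alpha\in(0,1]$, the range used in practice in [1]. By (1), the asymptotic number of iterations needed to reduce the error by a factor $e$ is at least $\sqrt{\nu(\theta_\lambda)}$. For $\alpha=1$ it is at most $1+\sqrt{\nu(\theta_\lambda)}$.

**Remark 1.** Our theorems bound $\nu$, and through (1) the speed of this damping rule. They do not limit Newton's method with a line search, or with a large $\alpha$ tuned to one $\lambda$. A single large $\alpha$ cannot serve the whole path: $\nu(\theta_\lambda)\to0$ as $\lambda\to\infty$, so stability in (1) forces $\alpha\le2$.

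## 3 Lower Bounds on the Test Error

We first state three lemmas, all under Assumptions 1 and 2. The first adapts the duality-gap estimate for central paths [2]. Put
$$\ell(\theta)=\frac{\|X\theta-y\|}{\sqrt n},\qquad\mu(\lambda)=\frac{\lambda}{\ell(\theta_\lambda)},\qquad J_\mu=\ell+\frac\mu n h.$$

**Lemma 3.1.** Almost surely, $\mu(\lambda)$ is finite, continuous and increases to $\infty$, and $h(\theta_\lambda)$ is nonincreasing. For $\lambda'\ge\lambda$,
$$M_h^2\,\big(\ell(\theta_{\lambda'})-\ell(\theta_\lambda)\big)\le\mu(\lambda')\,\bar\nu(\lambda)/n.$$

The second lemma replaces the design by an independent vector $\xi\sim\mathcal N(0,I_n)$. Define
$$\psi(\theta)=\sqrt{\delta(\sigma^2+R(\theta))}-\langle\xi,\theta-\beta\rangle_n,\qquad B=\{\theta:R(\theta)\le4\}.$$
On $B$, the function $\psi$ is $2c_0$-strongly convex for $\|\cdot\|_n$, where $c_0=\frac12\sqrt\delta\,\sigma^2(\sigma^2+4)^{-3/2}$. Let $\tilde\theta_\mu$ minimize $\psi+\mu h/n$ over $B$. If $R(\tilde\theta_\mu)<4$, stationarity gives
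$$\tilde\theta_\mu=\operatorname{prox}_{sh}(\beta+\tau\xi),\qquad\delta\tau^2=\sigma^2+R(\tilde\theta_\mu),\qquad s=\mu\tau.\tag{2}$$

**Lemma 3.2.** Let $T:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_n$, and either deterministic or determined by $\beta$. For all $\lambda$ with $\theta_\lambda\in B$, writing $\mu=\mu(\lambda)$:

1. If $\theta\in B$, $\Delta\ge0$ and $J_\mu(\theta)\le J_\mu(\theta_\lambda)+\Delta$, then $|T(\theta)-T(\tilde\theta_\mu)|\le\sqrt{\Delta/c_0}+o_P(1)$.
2. We have $\psi(\tilde\theta_\mu)\ge-o_P(1)$.

The third lemma limits what the denoiser in (2) can do. Write
$$Y=\beta+\tau\xi,\qquad w=\beta-\frac{Y}{1+\tau^2},\qquad p=\operatorname{prox}_{sh}(Y),\qquad m=\frac{M_h}{\sqrt s}.$$
Here $w$ is the error of the best linear denoiser.

**Lemma 3.3.** Let $s$ range over $(0,\infty)$ and $\tau$ over a compact subset of $(0,\infty)$.

1. For $u\in\{\beta,\xi\}$, we have $\langle u,p\rangle_n=\mathbb E\langle u,p\rangle_n+o_P(1)$.
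2. We have $\mathbb E\langle w,p\rangle_n\le m\,\mathbb E[|w_1|Y_1^2]$.
3. If $\pi(\{0\})\ge\frac12$, then $\mathbb E\langle\beta,p\rangle_n\le2(1+mb)^2\,\mathbb E\langle\xi,p\rangle_n/\tau$.

When $\mu$ is large, $m$ is small and the denoiser gains little over a linear one. When $\mu$ is small, Lemmas 3.1 and 3.2 let us increase it at little cost in error. Balancing these two effects gives the exponent $1/4$ below.

**Theorem 3.4.** Let Assumptions 1 and 2 hold. There is $C=C(\delta,\sigma,b)$ such that, for each fixed $\kappa>0$, w.h.p. the following hold for all $\lambda>0$ simultaneously.

(a) If $\bar\nu(\lambda)\le\kappa n$, then $R(\theta_\lambda)\ge R_*-C\kappa^{1/4}$.

(b) If $h$ is separable and $\nu(\theta_\lambda)\le\kappa n$, then $R(\theta_\lambda)\ge R_*-C\kappa^{1/2}$.

**Remark 2.** Suppose $\theta_\lambda$ beats ridge by a fixed $\gamma>0$, and $\alpha\le1$. For separable $h$, (1) and part (b) show that GGN-SCORE asymptotically needs $\Omega(\gamma\sqrt n)$ iterations per digit at that same $\lambda$. For general $h$, it needs $\Omega(\gamma^2\sqrt n)$ at some $\lambda'\ge\lambda$.

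## 4 Regularizers Attaining the Bounds

Call $h$ *regular* if it satisfies Assumption 2, is permutation-invariant and strongly convex, and has Lipschitz gradient and Hessian. The last three conditions are also imposed in [1].

Fix a smooth, nondecreasing, nonconstant function $\chi$ that vanishes on $(-\infty,b]$ and is constant on $[b+1,\infty)$. Scale it so that its first three derivatives are bounded by $1$ in absolute value. The separable example is
$$h_\gamma(\theta)=\sum_j\big(\tfrac12\theta_j^2+\gamma\chi(\theta_j)\big).\tag{3}$$

The non-separable example imitates (3) near the expected solution and is radial elsewhere. Fix a smooth convex $A:\mathbb R\to\mathbb R$ that equals $-\log(2-t)$ for $t\le1$ and is affine for large $t$. Fix $\Omega\in C_c^\infty((-1,1)^2)$ with $\Omega(t,t')=t'$ near the origin. For constants $u_*,v_*,c_1$ chosen in the proof, set
$$U(\theta)=\frac{\frac12\|\theta\|_n^2-u_*}{\gamma^2},\qquad W(\theta)=\frac{\frac1n\sum_j\chi(\theta_j)-v_*}{\gamma},$$
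$$h(\theta)=n\gamma^2\big[A(U)+c_1\Omega(U,W)\big]+\text{const},\tag{4}$$
where the last constant makes $h(0)=0$.

**Theorem 4.1.** Let Assumption 1 hold. There are $c,\kappa_0>0$, depending on $\delta,\sigma,\pi$, such that the following hold for each fixed $\kappa\in(0,\kappa_0]$.

(a) Some regular $h$ and deterministic $\lambda$ satisfy w.h.p. $\bar\nu(\lambda)\le\kappa n$ and $R(\theta_\lambda)\le R_*-c\kappa^{1/4}$.

(b) Some regular separable $h$ and deterministic $\lambda$ satisfy w.h.p. $\bar\nu(\lambda)\le\kappa n$ and $R(\theta_\lambda)\le R_*-c\kappa^{1/2}$.

**Remark 3.** Theorem 3.4(a) becomes false if $\bar\nu(\lambda)$ is replaced by $\nu(\theta_\lambda)$. Appendix B gives a counterexample.

## 5 Sample Complexity for Sparse Signals

For $0<\varepsilon\le\frac12$, let $\pi_\varepsilon$ put mass $\varepsilon/2$ at each of $\pm\varepsilon^{-1/2}$ and the remaining mass at $0$. Ridge regression needs order $n$ samples to reach error $1/4$, while order $n\varepsilon\log(e/\varepsilon)$ suffices for $\ell_1$ methods. The decrement determines how much of this saving is available.

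**Theorem 5.1.** There are $c,C>0$ depending only on $\sigma$ with the following property. Let Assumption 1 hold with $\pi=\pi_\varepsilon$, and fix $\kappa>0$.

(a) Suppose $\delta<c\,\varepsilon/(\varepsilon+\kappa)$ and $h$ satisfies Assumption 2. Then w.h.p. every $\lambda$ with $\bar\nu(\lambda)\le\kappa n$ has $R(\theta_\lambda)>1/4$.

(b) Suppose $\delta\ge C\big(\varepsilon/(\varepsilon+\kappa)+\varepsilon\log(e/\varepsilon)\big)$. Then some regular separable $h$ and deterministic $\lambda$ satisfy w.h.p. $\bar\nu(\lambda)\le\kappa n$ and $R(\theta_\lambda)\le1/4$.

The two thresholds agree up to a constant when $\kappa\le1/\log(e/\varepsilon)$. With $k=\varepsilon n$, part (a) says that error $1/4$ requires
$$N\,(k+\bar\nu)\gtrsim kn.$$
In particular, a regularizer with $\bar\nu=O(k)$ saves at most a constant factor in samples over ridge.

## 6 Conclusion

In proportional Gaussian regression, every fixed gain over ridge forces a normalized decrement of order $\sqrt n$ on the regularization path. We found the sharp dependence on the gain, with and without separability, and the sharp sample size for sparse three-point signals when $\kappa\le1/\log(e/\varepsilon)$. In this model, a better regularizer cannot remove the slowdown of GGN-SCORE, so the step-size rule itself must change. Correlated designs, other losses and mini-batches remain open.

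## Appendix A. Useful Results

**Lemma A.1.** Condition on $\beta$ and fix $D<\infty$. Let $S\subset\{\theta:R(\theta)\le D\}$ be nonempty and compact, and let $Q$ be continuous on $S$. Put
$$\Phi_S=\min_S(\ell+Q),\qquad\Psi_S=\min_S(\psi+Q),\qquad V_S=\max_{\|v\|=1}\min_{\theta\in S}\Big\{\frac{v^T(X\theta-y)}{\sqrt n}+Q(\theta)\Big\}.$$
Uniformly in $\beta,S,Q$, each of these has variance $O(1/n)$, and
$$\mathbb EV_S-o(1)\le\mathbb E\Psi_S\le\mathbb E\Phi_S+o(1).$$

*Proof.* We use Gordon's inequality [12, 14] in the following form. Let $G,\zeta,g,g'$ have independent standard Gaussian entries. For compact index sets and continuous $Q$, the variable
$$\min_u\max_v\{v^TGu+\zeta\|u\|\|v\|+Q(u,v)\}$$
stochastically dominates
$$\min_u\max_v\{\|u\|g^Tv+\|v\|g'^Tu+Q(u,v)\}.$$

Write $X\theta-y=Gu$, with $G=[\sqrt nX,-z]$ and $u=((\theta-\beta)/\sqrt n,\sigma)$. Let $v$ range over the unit sphere, and divide the Gaussian terms by $\sqrt n$. Take $-\xi$ as the first $n$ entries of $g'$. The maximum over $v$ in the second process then equals $\psi+Q$, up to a uniform error that tends to zero in $L^1$. The $\zeta$ term is negligible in the same sense. This gives the second inequality.

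For the first inequality, apply the comparison to $-V_S$ with the roles of $u$ and $v$ exchanged, and use $\max\min\le\min\max$. Finally, each variable is $O(n^{-1/2})$-Lipschitz in $G$ or $\xi$, so the Gaussian Poincaré inequality bounds its variance. ∎

Let $[x]_L$ denote the projection of $x$ onto $[-L,L]$.

**Lemma A.2.** Let $F_n(t)$, $t>0$, be nondecreasing random functions with $\operatorname{Var}F_n(t)\le v_n\to0$. For fixed $L$,
$$\sup_t\big|[F_n(t)]_L-[\mathbb EF_n(t)]_L\big|\to0$$
in probability, at a rate depending only on $v_n$ and $L$. The same holds for nonincreasing functions.

*Proof.* Fix $a>0$. At most $2L/a+2$ of the intervals $I_k=\{t:ka\le[\mathbb EF_n(t)]_L<(k+1)a\}$ are nonempty. Consider the event that $[F_n(t)]_L>(k+2)a$ for some $t\in I_k$. By monotonicity, it is an increasing union of events at single values of $t$. Chebyshev's inequality therefore bounds its probability by $v_n/a^2$. Treat downward deviations in the same way and sum over $k$. ∎

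The next result is known. We state it in our normalization and use it only for Section 4.

**Lemma A.3** ([7]; [8, Theorem 5 of the arXiv version]). Let Assumption 1 hold and $h(\theta)=\sum_jr(\theta_j)$, with $r$ fixed and $\frac12\le r''\le\frac32$. Let $Z\sim\mathcal N(0,1)$ be independent of $\beta_1$. Suppose $\tau,s,\lambda>0$ and $P=\operatorname{prox}_{sr}(\beta_1+\tau Z)$ satisfy
$$\delta\tau^2=\sigma^2+\mathbb E(P-\beta_1)^2,\qquad\lambda=s\Big(\delta-\mathbb E\frac1{1+sr''(P)}\Big).$$
Then the empirical law of $((\theta_\lambda)_j,\beta_j)_{j\le n}$ converges in probability, in $2$-Wasserstein distance, to the law of $(P,\beta_1)$.

## Appendix B. Missing Proofs

### Proof of Lemma 3.1

If $\ell(\theta_\lambda)=0$, stationarity gives $\nabla h(\theta_\lambda)=0$, hence $\theta_\lambda=0$ and $y=0$. We exclude this null event. The path is $C^1$ by the implicit function theorem, and along it $\nabla\ell+\mu\nabla h/n=0$.

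Put $K=\nabla^2\ell+\mu H_h/n\succeq\mu H_h/n$. Differentiating in $\lambda$ gives
$$\dot\theta=-\frac{\dot\mu}{n}K^{-1}\nabla h,\qquad\dot\ell=\dot\mu\,q,\qquad q=\frac{\mu}{n^2}\nabla h^TK^{-1}\nabla h.$$
Here $q\ge0$ and $M_h^2q\le\nu/n$. Differentiating $\lambda=\mu\ell$ gives $1=\dot\mu(\ell+\mu q)$. Thus $\dot\mu>0$, and so $\dot h\le0$. Integrating $\dot\ell$ proves the stated inequality. Finally, $\ell(\theta_\lambda)\le\ell(0)$, so $\mu(\lambda)\to\infty$. ∎

### Proof of Lemma 3.2

Work on the event $\|\beta\|_n,\|\xi\|_n\le2$. Then $0\in B$, and $|\psi|\le L_0$ on $B$ for a constant $L_0$. Since $h\ge0=h(0)$, the value $\Psi(\mu)=\min_B(\psi+\mu h/n)$ lies in $[-L_0,L_0]$.

Take $Q=\mu h/n$, which is nondecreasing in $\mu$, and $L=L_0+16c_0+1$. For each nonempty compact $S\subset B$ determined by $\beta$, Lemmas A.1 and A.2 give, uniformly in $\mu$,
$$V_B\le\Psi(\mu)+o_P(1),\qquad\Phi_S\ge[\Psi_S]_L-o_P(1).$$

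Let $v$ be the unit vector in the direction of $X\theta_\lambda-y$. The convex function $v^T(X\theta-y)/\sqrt n+\mu(\lambda)h(\theta)/n$ is stationary at $\theta_\lambda$, where it equals $J_{\mu(\lambda)}(\theta_\lambda)$. Hence
$$J_{\mu(\lambda)}(\theta_\lambda)\le V_B\le\Psi(\mu(\lambda))+o_P(1).\tag{5}$$

Strong convexity gives $\Psi_S\ge\Psi(\mu)+c_0\min_{\theta\in S}\|\theta-\tilde\theta_\mu\|_n^2$, and the right side lies in $(-L,L)$. Fix $a>0$ and cover $B$ by at most $4/a+1$ compact sets, on each of which $T$ varies by at most $a$. Apply the lower bound on $\Phi_S$ to each set. Since $a$ is arbitrary, for all $\mu>0$ and $\theta\in B$,
$$J_\mu(\theta)\ge\Psi(\mu)+c_0\big(T(\theta)-T(\tilde\theta_\mu)\big)^2-o_P(1).\tag{6}$$
Part 1 follows from (5) and (6).

For part 2, fix $t\in(0,1)$ and put $\mu'=(1+t)\mu$. By (6), $\ell\ge0$ and (5),
$$\Psi(\mu')\le J_{\mu'}(\theta_\lambda)+o_P(1)\le(1+t)\Psi(\mu)+o_P(1).$$
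With $d=\|\tilde\theta_{\mu'}-\tilde\theta_\mu\|_n$, strong convexity also gives
$$\Psi(\mu')+t\psi(\tilde\theta_{\mu'})=(1+t)\Big(\psi+\frac\mu nh\Big)(\tilde\theta_{\mu'})\ge(1+t)\Psi(\mu)+c_0d^2.$$
Thus $t\psi(\tilde\theta_{\mu'})\ge c_0d^2-o_P(1)$. The function $\psi$ is $(\sqrt\delta+2)$-Lipschitz, so
$$\psi(\tilde\theta_\mu)\ge\frac{c_0d^2}{t}-(\sqrt\delta+2)d-o_P(1)\ge-\frac{t(\sqrt\delta+2)^2}{4c_0}-o_P(1).$$
As $t$ is arbitrary, part 2 follows. ∎

### Proof of Lemma 3.3

*Part 1.* Define
$$F_s(v)=\max_\theta\big\{\langle v,\theta\rangle_n-\tfrac12\|\theta\|_n^2-sh(\theta)/n\big\}.$$
This function is convex in $v$, nonincreasing in $s$, and lies in $[0,\frac12\|v\|_n^2]$. Its gradient for $\langle\cdot,\cdot\rangle_n$ is $\operatorname{prox}_{sh}$, which is $1$-Lipschitz and vanishes at $0$.

Let $v$ be a fixed linear combination of $\beta$ and $\xi$, and let $v'$ be an independent copy. Convexity and the one-sided Efron-Stein inequality give
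$$\operatorname{Var}F_s(v)\le n^{-2}\,\mathbb E\big[\|v\|^2\max_j(v_j-v'_j)^2\big]=O(\log n/n).$$
By Lemma A.2, $F_s(v)=\mathbb EF_s(v)+o_P(1)$ uniformly in $s$. For $t>0$ we have
$$0\le\frac{F_s(Y+tu)-F_s(Y)}t-\langle u,p\rangle_n\le\frac t2\|u\|_n^2.$$
Taking $t$ small proves the claim for fixed $\tau$. Since $p$ is $\|\xi\|_n$-Lipschitz in $\tau$, a finite grid gives uniformity in $\tau$.

*Part 2.* The Jacobian of the proximal map is $G=(I+sH_h(p))^{-1}$. Fix all coordinates of $Y$ except the $j$th, and let $q(Y_j)=\partial p_j/\partial Y_j=G_{jj}\in(0,1]$. Since $sGH_hG=G-G^2\preceq G$, self-concordance gives
$$|q'|=s\,\big|D^3h(p)[Ge_j,Ge_j,Ge_j]\big|\le2m\,q^{3/2}\le2m.\tag{7}$$
The pair $(w_j,Y_j)$ is independent of the other coordinates, and $\mathbb Ew_j=\mathbb Ew_jY_j=0$. Expanding $p_j$ to first order at $Y_j=0$ therefore gives $\mathbb Ew_jp_j\le m\,\mathbb E[|w_j|Y_j^2]$.

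*Part 3.* By (7), $q^{-1/2}$ is $m$-Lipschitz, and it is at least $1$. Hence $q(t')\le(1+mb)^2q(t)$ whenever $|t-t'|\le b$. Using $\mathbb E\beta_j=0$ and $\mathbb E\beta_j^2=1$,
$$\mathbb E\beta_jp_j=\mathbb E\Big[\beta_j\int_0^{\beta_j}q(\tau\xi_j+t)\,dt\Big]\le(1+mb)^2\,\mathbb Eq(\tau\xi_j).$$
Gaussian integration by parts gives $\mathbb E\xi_jp_j=\tau\,\mathbb Eq(Y_j)\ge\frac\tau2\mathbb Eq(\tau\xi_j)$. Combine the two bounds and average over $j$. ∎

### Moving along the path

**Lemma B.1.** Fix $\kappa>0$ and $d\in(0,\frac12]$. W.h.p., for every $\lambda$ with $\bar\nu(\lambda)\le\kappa n$ and $R(\theta_\lambda)\le1$, there are $s,\tau>0$ such that $p=\operatorname{prox}_{sh}(\beta+\tau\xi)$ satisfies
$$\sqrt{R(p)}\le\sqrt{R(\theta_\lambda)}+d+o_P(1),\qquad\delta\tau^2=\sigma^2+R(p),$$
$$\langle\xi,p\rangle_n\le\delta\tau+o_P(1),\qquad m^2\le C_\sigma\kappa/d^2.$$
The constant $C_\sigma$ depends only on $\sigma$.

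*Proof.* Put $\mu_0=c_0d^2M_h^2/\kappa$ and $T=\sqrt R$. If $\mu(\lambda)\ge\mu_0$, take $\lambda'=\lambda$. Otherwise $M_h>0$, and we take $\lambda'>\lambda$ with $\mu(\lambda')=\mu_0$. In both cases, Lemma 3.1 and convexity give
$$J_{\mu(\lambda)}(\theta)\le J_{\mu(\lambda)}(\theta_\lambda)+c_0d^2$$
on the segment from $\theta_\lambda$ to $\theta_{\lambda'}$.

Apply Lemma 3.2 to $\theta_\lambda$ and to the points of this segment in $B$. Each such point satisfies $T(\theta)\le T(\theta_\lambda)+d+o_P(1)<2$. The segment therefore never reaches the boundary of $B$, and the bound holds at $\theta_{\lambda'}$.

Now apply Lemma 3.2 at $\lambda'$, and take $p=\tilde\theta_{\mu(\lambda')}$. Part 1 and (2) give the first two claims. Part 2 gives the third, because $\psi(p)=\delta\tau-\langle\xi,p-\beta\rangle_n$ and $\langle\xi,\beta\rangle_n=o_P(1)$. Finally, $s\ge\mu_0\sigma/\sqrt\delta$, and $c_0/\sqrt\delta$ depends only on $\sigma$. ∎

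### Proof of Theorem 3.4

Suppose $R(p)\le4$ and $\delta\tau^2=\sigma^2+R(p)$. Expand $p-\beta=(p-Y/(1+\tau^2))-w$. The law of large numbers gives
$$R(p)\ge\frac{\tau^2}{1+\tau^2}-2\langle w,p\rangle_n-o_P(1).$$
This says $\Gamma(R(p))\le2\langle w,p\rangle_n+o_P(1)$. By concavity, $\Gamma(x)\ge\Gamma(0)(1-x/R_*)$ on $[0,R_*]$. Therefore
$$R(p)\ge R_*-C\max\{\langle w,p\rangle_n,0\}-o_P(1).\tag{8}$$
We may assume $R(\theta_\lambda)\le1$ and $\kappa\le1/16$, since the theorem is otherwise trivial.

*(a)* Apply Lemma B.1 with $d=\kappa^{1/4}$, so that $m\le C\kappa^{1/4}$. Parts 1 and 2 of Lemma 3.3 give $\langle w,p\rangle_n\le C\kappa^{1/4}+o_P(1)$. Also $R(p)\le R(\theta_\lambda)+3d+o_P(1)$. Now use (8).

*(b)* Let $k_j=r_j''(0)$ and $x=M_h\sqrt{k_j}\,|t|$. The function $(r_j'')^{-1/2}$ is $M_h$-Lipschitz. Integrating the resulting bounds on $r_j''$ from $0$ to $t$ gives
$$\Big|\frac{k_jt}{r_j'(t)}-1\Big|\le x\qquad(t\ne0,\ x<1).\tag{9}$$
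Put $x'=M_h\sqrt{r_j''(t)}\,|t|$, which is at least $x/(1+x)$. Integrating from $t$ instead gives, for every $t$,
$$\frac{M_h|r_j'(t)|}{\sqrt{r_j''(t)}}\ge\frac{x'}{1+x'}\ge\frac{x}{1+2x}\ge\frac{\min\{x,1\}}3.\tag{10}$$

Define
$$\omega_j=\min\{M_h\sqrt{k_j},\kappa^{-1/2}\},\qquad f_j(t)=\min\{\omega_j|t|,1\},\qquad T(\theta)=\|(f_j(\theta_j))_j\|_n.$$
Then $T$ is $\kappa^{-1/2}$-Lipschitz, and $T(\theta_\lambda)\le3\sqrt\kappa$ by (10). Take $p=\tilde\theta_{\mu(\lambda)}$. Lemma 3.2, applied to $\sqrt\kappa\,T$ and to $\sqrt R$, gives
$$T(p)\le3\sqrt\kappa+o_P(1),\qquad R(p)=R(\theta_\lambda)+o_P(1).$$
In particular (2) holds, so $p_j+sr_j'(p_j)=Y_j$.

Set $a_j(s)=1/(1+sk_j)$ if $M_h\sqrt{k_j}\le\kappa^{-1/2}$, and $a_j(s)=0$ otherwise. We claim that
$$|p_j-a_jY_j|\le f_j(p_j)|Y_j|+\sqrt\kappa.$$
If $f_j(p_j)=1$, this holds because $p_j$ and $a_jY_j$ both lie between $0$ and $Y_j$. If $f_j(p_j)<1$ and $a_j=0$, then $|p_j|<\sqrt\kappa$. In the remaining case, (9) gives
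$$|p_j-a_jY_j|=a_js\,|k_jp_j-r_j'(p_j)|\le f_j(p_j)\,s|r_j'(p_j)|\le f_j(p_j)|Y_j|.$$

By the claim and Cauchy-Schwarz,
$$\langle w,p\rangle_n\le\frac1n\sum_ja_j(s)w_jY_j+C\sqrt\kappa+o_P(1).$$
The product $w_jY_j$ is a linear combination of the centered variables $\beta_j^2-\xi_j^2$ and $\beta_j\xi_j$, with bounded coefficients depending only on $\tau$. Split each variable into its positive and negative parts. The two resulting weighted averages are monotone in $s$, have equal bounded means, and have variance $O(1/n)$. By Lemma A.2, the displayed average is $o_P(1)$. Now (8) proves (b). ∎

### Proof of Theorem 4.1

*(b)* Fix $s=(\sigma^2+R_*)/\delta$. Then $R_*=s/(1+s)$ and $\delta-1/(1+s)=\sigma^2/s$. Let $P$ be as in Lemma A.3 for the regularizer (3), and put $E(\tau^2,\gamma)=\mathbb E(P-\beta_1)^2$. This function is $C^1$ near $(s,0)$, and
$$E(\tau^2,0)=\frac{s^2+\tau^2}{(1+s)^2}.$$
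So $(s,0)$ solves $\delta\tau^2=\sigma^2+E$. At that point, $\partial E/\partial\tau^2=(1+s)^{-2}<\delta$ and
$$\frac{\partial E}{\partial\gamma}=-\frac{2s}{1+s}\,\mathbb E\big[(P-\beta_1)\chi'(P)\big]<0.$$
The sign holds because $\chi'(P)>0$ has positive probability and implies $P>b\ge\beta_1$.

The implicit function theorem and Lemma A.3 now give penalty levels $\lambda_\gamma$, tending to $\sigma^2$ as $\gamma\to0$. For small $\gamma>0$, the limit of $R(\theta_{\lambda_\gamma})$ is at most $R_*-c\gamma$.

For $\gamma\le\frac12$, we have $\frac12I\preceq\nabla^2h_\gamma\preceq\frac32I$, and $M_h=\sqrt2\gamma$ is valid. Since $\|\nabla h_\gamma\|^2\le3h_\gamma$, we get $\nu\le12\gamma^2h_\gamma$. Also $h_\gamma(\theta_\lambda)\le\|y\|^2/(2\lambda)$. Hence $\bar\nu(\lambda_\gamma)\le C\gamma^2n$ w.h.p. Take $\gamma=(\kappa/C)^{1/2}$.

*(a) Convexity and decrement.* Let $\gamma\le1$, and write (4) as $h=h^0+c_1h^1+\text{const}$, with $h^0=n\gamma^2A(U)$ and $h^1=n\gamma^2\Omega(U,W)$. For a direction $v$, put
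$$x=\frac{\theta^Tv}{\gamma\sqrt n},\qquad x'=\frac1{\sqrt n}\sum_j\chi'(\theta_j)v_j,$$
so that $|x'|\le\|v\|$. With subscripts denoting partial derivatives of $\Omega$,
$$Dh^0[v]=\gamma\sqrt n\,A'x,\qquad D^2h^0[v,v]=A'\|v\|^2+A''x^2,$$
$$Dh^1[v]=\gamma\sqrt n\,(\Omega_1x+\Omega_2x'),$$
$$D^2h^1[v,v]=\Omega_1\|v\|^2+\gamma\Omega_2\sum_j\chi''(\theta_j)v_j^2+\Omega_{11}x^2+2\Omega_{12}xx'+\Omega_{22}x'^2.$$

On the support of $h^1$ we have $|U|\le1$, so $A'\ge\frac13$ and $A''\ge\frac19$. We can therefore fix $c_1>0$, depending only on $\Omega$, such that everywhere
$$\tfrac12\nabla^2h^0\preceq H_h\preceq\tfrac32\nabla^2h^0.$$
For fixed $\gamma$ and $u_*$, the function $U$ is bounded below. So $h$ is strongly convex with Lipschitz gradient, uniformly in $n$. Also $\nabla h(0)=0$. Since $(A')^2=A''$ on $(-\infty,1]$, the same formulas give
$$\nabla h^TH_h^{-1}\nabla h\le C\gamma^2n\qquad\text{on }\{U\le1\}.\tag{11}$$

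*Self-concordance.* The function $h$ is quadratic where $U$ is large, so we may assume that $\|\theta\|_n$ is bounded. For a unit vector $v$, the first derivatives of $U$ and $W$ along $v$ are $O_\gamma(n^{-1/2})$. Their second derivatives are $O_\gamma(n^{-1})$, and $D^3U=0$. The chain rule gives
$$D^3h[v,v,v]=c_1\gamma\,\Omega_2\sum_j\chi'''(\theta_j)v_j^3+O_\gamma(n^{-1/2}).$$
The first term is $O(\gamma)$ and is supported where $H_h\succeq I/6$. Uniform strong convexity handles the second term. Thus $h$ is regular, with $M_h=C\gamma$ for all large $n$ and $C$ independent of $\gamma$.

*Error.* Put $\gamma'=2c_1\gamma$, and let $\hat\theta$ be the separable solution from (b) with parameters $\gamma'$ and $\lambda_{\gamma'}$. With $P$ its limiting coordinate, choose $u_*=\frac12\mathbb EP^2$ and $v_*=\mathbb E\chi(P)$. Lemma A.3 gives $U(\hat\theta),W(\hat\theta)=o_P(1)$.

Take $\lambda=2\lambda_{\gamma'}$ for the regularizer (4). Stationarity of $\hat\theta$ for the separable problem gives, w.h.p.,
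$$\nabla\mathcal L_\lambda(\hat\theta)=\lambda\big(A'(U(\hat\theta))-\tfrac12\big)\hat\theta.$$
Since $A'(0)=\frac12$, strong convexity yields $\|\theta_\lambda-\hat\theta\|_n=o_P(1)$. Hence $R(\theta_\lambda)\le R_*-c\gamma$ w.h.p., and $U(\theta_\lambda),W(\theta_\lambda)=o_P(1)$.

The bracket in (4) thus equals $A(0)+o_P(1)$ at $\theta_\lambda$. It is at least $A(1)>A(0)$ wherever $U\ge1$. As $h$ is nonincreasing along the path, w.h.p. $U(\theta_{\lambda'})<1$ for all $\lambda'\ge\lambda$. By (11), $\bar\nu(\lambda)\le C\gamma^4n$. Take $\gamma=(\kappa/C)^{1/4}$. ∎

### Proof of Remark 3

Fix a small $\gamma$, and let $t_*>0$ be the limit of $h_\gamma/n$ at the separable solution. Given $K>0$, choose a smooth convex $\Lambda$ that is affine for large arguments, with
$$\Lambda(0)=0,\qquad\tfrac12\le\Lambda'\le2,\qquad\Lambda'(t_*)=1,\qquad\Lambda''(t_*)=K.$$
Put $h=n\Lambda(h_\gamma/n)$. The chain rule and strong convexity arguments just given show that $M_h=C\gamma$ is valid for large $n$, and that the limiting error at $\lambda_\gamma$ is unchanged. However, $\nabla h^TH_h^{-1}\nabla h\le n(\Lambda')^2/\Lambda''$ wherever $\Lambda''>0$. So $\nu(\theta_{\lambda_\gamma})\le C\gamma^2n/K$ w.h.p., with $K$ arbitrary. ∎

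### Proof of Theorem 5.1

*(a)* Suppose $\bar\nu(\lambda)\le\kappa n$ and $R(\theta_\lambda)\le\frac14$. Apply Lemma B.1 with $d=\frac14$. Then $m^2\le16C_\sigma\kappa$ and
$$\langle\beta,p\rangle_n\ge\|\beta\|_n^2-\|\beta\|_n\sqrt{R(p)}\ge\tfrac14-o_P(1).$$
Parts 1 and 3 of Lemma 3.3, with $b=\varepsilon^{-1/2}$, give
$$\tfrac14\le2(1+mb)^2\delta+o_P(1)\le4\delta\,(1+16C_\sigma\kappa/\varepsilon)+o_P(1).$$
For small enough $c$, this has probability tending to zero.

*(b) Construction.* Let $a=C_1(\varepsilon/\kappa+\varepsilon\log(e/\varepsilon))$, with $C_1$ large in terms of $\sigma$. By enlarging $C$, we may assume $\delta\ge C_2\min\{1,a\}$, with $C_2$ as large as needed. If $a\ge1$, ridge regression suffices, since $M_h=0$ and $R_*\le(\sigma^2+1)/\delta<\frac14$.

Assume $a<1$. Set $\vartheta=1/(32\sqrt\varepsilon)$ and
$$\phi(u)=-\tfrac12a\vartheta^2\log(1-u^2/\vartheta^2),\qquad r(t)=\frac{t^2}{64}+\phi^*(t),\qquad h(\theta)=\sum_jr(\theta_j).$$
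The convex conjugate $\phi^*$ is a rescaling of the self-concordant Huber-type function of [18]. Conjugation and adding a convex quadratic preserve the self-concordance constant [3, Chapter 5]. So $h$ is regular, with
$$M_h^2=\frac2{a\vartheta^2}=\frac{2048\,\varepsilon}a.$$

We have $0\le\phi^*(t)\le\vartheta|t|$, and $\phi''\le3a$ on $[-\vartheta/2,\vartheta/2]$. Since $r^*$ is the infimal convolution of $\phi$ and $16u^2$,
$$r^*(u)\le\tfrac32au^2+16(|u|-\vartheta/2)_+^2.$$
Using $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, and the choice of $a$, we obtain
$$\mathbb E\,r^*(Z/\sqrt a)\le\tfrac32+\tfrac{16}{a}e^{-a\vartheta^2/8}\le2.\tag{12}$$

*Error.* Take $\lambda=\delta$ and put $\Sigma=\sigma^2+\frac18$. We have $\mathbb E\,r(\beta_1)\le3/64$. Hence $\mathcal L_\lambda(\theta_\lambda)\le\mathcal L_\lambda(\beta)$ gives, w.h.p.,
$$\ell(\theta_\lambda)^2+2\delta\,h(\theta_\lambda)/n\le\delta\Sigma.\tag{13}$$

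Let $S=\{\theta:h(\theta)\le n\Sigma,\ R(\theta)\ge\frac14\}$. This set is compact, with $\|\cdot\|_n$-radius bounded uniformly in $n$. On $S$, Fenchel's inequality and (12) give $\langle\xi,\theta\rangle_n\le\sqrt a(\Sigma+2)+o_P(1)$. If $S$ is nonempty, Lemma A.1 with $Q=0$ yields
$$\min_S\ell\ge\sqrt{\delta(\sigma^2+\tfrac14)}-\sqrt a\,(\Sigma+2)-o_P(1).$$
For large $C_2$, this exceeds $\sqrt{\delta\Sigma}$ w.h.p. By (13), $R(\theta_\lambda)<\frac14$.

*Decrement.* For every $\lambda'\ge\lambda$, stationarity gives $\nabla h(\theta_{\lambda'})=X^Tv$ with $v=(y-X\theta_{\lambda'})/\lambda'$. By Lemma 3.1 and (13),
$$\|v\|^2=n/\mu(\lambda')^2\le n\Sigma/\delta.$$

We now use a sparse-eigenvalue argument, as for the Lasso in [19]. Let $k=\lceil16\Sigma n/\vartheta^2\rceil$. Then $k/n$ is of order $\varepsilon$, and $k\le n$ for large $C_1$ because $\varepsilon<1/C_1$. An $N\times k$ standard Gaussian matrix has norm above $\sqrt N+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Take $t=2\sqrt{k\log(en/k)}$ and a union bound over column sets. Since $\delta\ge C_2a$, w.h.p. every $k$-column submatrix of $X$ has norm at most $2\sqrt\delta$. Also $\|X\|\le2(1+\sqrt\delta)$ w.h.p.

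The $k$ largest squared entries of $\nabla h(\theta_{\lambda'})$ therefore sum to at most $4\Sigma n$. At these coordinates we use $r''\ge1/32$. At every other coordinate,
$$|(\phi^*)'|\le|r'|\le\sqrt{4\Sigma n/k}\le\vartheta/2,$$
and so $r''\ge1/(3a)$. Since $a\le\min\{1,\delta\}$,
$$\nabla h^TH_h^{-1}\nabla h\le128\,\Sigma n+12a(1+\sqrt\delta)^2\,\Sigma n/\delta\le176\,\Sigma n.$$
Thus $\bar\nu(\lambda)\le2048\cdot176\,\Sigma\,\varepsilon n/a$, which is at most $\kappa n$ for large $C_1$. ∎
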